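\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\pair}{\mathrm{pair}}

\title{Gauss-Seidel Method with Free Oblique Direction:\\ Finite Termination and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gauss-Seidel method with oblique direction (GSO) of Wang, Li, Bao and Lv solves least-squares problems by exact line searches along weighted sums of two coordinate vectors. This paper determines, up to an absolute constant, how many such searches are needed in the worst case when the coordinates and weights are free. Let $A$ have $n$ nonzero columns and let $\kappa=\|A\|_F\|A^\dagger\|_2$. In exact arithmetic, for every right-hand side and starting point, some sequence of at most $10\kappa^2$ searches ends \emph{exactly} at a least-squares solution. This sequence depends on the solution. There is also a sequence of at most $10\|A\|_F^2\|A^\dagger\|_F^2$ directions, depending only on $A$, that solves all right-hand sides exactly. Conversely, for $n\ge3$ and $\kappa^2\ge2n$ there is a problem on which every choice of directions needs $\Omega(\kappa^2)$ searches to halve the error. On the same problem the GSO weights need $\Omega(\kappa^2\ln(1/\varepsilon))$ searches to reach relative error $\varepsilon\le1/2$, in every order of the columns. So better weights can remove the factor $\ln(1/\varepsilon)$ completely, but cannot lower the order $\kappa^2$.

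\medskip
\noindent{\bf Key words:} linear least-squares problem, oblique direction, exact line search, finite termination, lower bound.
\end{abstract}

\section{Introduction}

We study the least-squares problem
\begin{equation}\label{ls}
\min_{x\in\mathbb R^n}\|Ax-b\|^2,
\end{equation}
where $A\in\mathbb R^{m\times n}$ has nonzero columns and arbitrary rank $\nu$, and $b\in\mathbb R^m$ is arbitrary. Write $\kappa=\|A\|_F\|A^\dagger\|_2$ for the scaled condition number, so that $\kappa^2\ge\nu$. If $\tilde x$ solves \eqref{ls}, we call $r=A(\tilde x-x)$ the \emph{error} of $x$. It does not depend on the choice of $\tilde x$, and $\|r\|^2$ is the excess of the objective over its minimum.

The randomized coordinate descent (RCD) method of Leventhal and Lewis \cite{LL} multiplies the expected value of $\|r\|^2$ by at most $1-\kappa^{-2}$ per step. Wang, Li, Bao and Lv \cite{WLBL} replaced the coordinate direction by a weighted sum of two coordinate vectors and kept the exact line search. They proved that the resulting GSO method converges. For unit columns, they proved that its randomized version RGSO has a rate bound at least as good as that of RCD. Related row methods are the two-subspace method \cite{NW} and the Kaczmarz methods with oblique projection \cite{KO,GKO}, and general random subspaces are treated in \cite{GR}. These analyses give linear convergence. For RCD and RGSO the resulting step count is $O(\kappa^2\ln(1/\varepsilon))$.

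Sharp worst-case results are known for particular rules, among them cyclic coordinate descent \cite{SY}, the cyclic Kaczmarz method \cite{YD}, and randomized and randomly permuted coordinate descent \cite{LS}. For the last two, the product of a condition number and $\ln(1/\varepsilon)$ is necessary \cite{LS}. These results leave open what the \emph{best} two-coordinate directions can do. With two unknowns, one oblique step solves the problem, as the examples of \cite{WLBL} illustrate. With more unknowns, conjugate directions \cite{HS} give finite termination, but they are dense in general.

We show that two nonzero entries always suffice for finite termination, and we find the worst-case number of steps.
\begin{enumerate}
\item Every problem \eqref{ls} is solved exactly by some sequence of at most
\[
\min\{10\kappa^2,\ \kappa^2+46\kappa\ln(\kappa+47)+\nu\}
\]
exact line searches along directions with at most two nonzero entries (Theorem~\ref{t:finite}).
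\item One sequence of at most $10\|A\|_F^2\|A^\dagger\|_F^2$ such directions works for all $b$ and all starting points (Theorem~\ref{t:all}).
\item For $n\ge3$ and $\kappa^2>n$, there is a problem on which every such sequence needs at least $\frac{n-2}{2(n-1)}\cdot\frac{1-\varepsilon}{1+\varepsilon}\,\kappa^2$ steps to reach relative error $\varepsilon$. If $\kappa^2\ge2n$, then GSO with any order of the columns needs at least $\frac{1}{24}\kappa^2\ln\frac1\varepsilon-\frac n2$ steps on this problem (Theorem~\ref{t:hard}).
\item On this problem, for fixed even $n$ and $\kappa\to\infty$, we find the optimal step counts with their exact leading constants (Theorem~\ref{t:exact}).
\end{enumerate}
The first result uses a solution to choose the directions, and the second leaves the cost of computing them uncounted. Both assume exact arithmetic. They mark the limit of this class of methods and are not offered as practical solvers.

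The idea of turning a vector by many projections while losing little of its length is classical. It underlies Oikhberg's factorizations into orthogonal projections \cite{Oik} and the constructions of Kopeck\'a and Paszkiewicz \cite{KP}. There the subspaces are designed freely. Here each normal vector must lie in the span of two given columns, and this restriction is what brings in $\kappa^2$. Pairing one reference coordinate with all the others is also a known device \cite{Cri}. To our knowledge, finite termination under this restriction and its optimal cost have not been established before.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, $A^\dagger$ is the pseudoinverse, $R(A)$ is the range, $e_i$ is the $i$th coordinate vector, and $\one$ is the vector of ones. The $i$th column is $A_i$, and $a_i=A_i/\|A_i\|$. We put $V_{ij}=\operatorname{span}\{A_i,A_j\}$, allowing $i=j$, and let $Q_{ij}$ be the orthogonal projector onto $V_{ij}$.

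Section 2 recalls GSO and defines the class of methods. Section 3 constructs the terminating sequences. Section 4 proves the lower bounds and computes the exact constants. Section 5 concludes.

\section{Gauss-Seidel Method with Oblique Direction}

For $Ad\ne0$, the exact line search from $x$ along $d$ gives
\begin{equation}\label{step}
x'=x+\frac{\langle Ad,b-Ax\rangle}{\|Ad\|^2}\,d,
\qquad
r'=r-\frac{\langle Ad,r\rangle}{\|Ad\|^2}\,Ad .
\end{equation}
We call \eqref{step} an \emph{oblique step} if $d$ has at most two nonzero entries. An error $r'\ne r$ can be reached from $r$ in one oblique step if and only if $z=r-r'$ satisfies
\begin{equation}\label{char}
z\in V_{ij}\ \text{ for some } i,j,\qquad \langle z,r'\rangle=0 .
\end{equation}
Indeed, \eqref{char} follows from \eqref{step}, and conversely one takes $Ad=z$. By Pythagoras' theorem, $N$ steps with increments $z_k=r^{(k-1)}-r^{(k)}$ satisfy
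\begin{equation}\label{pyth}
\sum_{k=1}^N\|z_k\|^2=\|r^{(0)}\|^2-\|r^{(N)}\|^2 .
\end{equation}

The GSO method \cite{WLBL} starts with one coordinate step and then uses
\begin{equation}\label{gso}
d=e_{i_{k+1}}-\frac{\langle A_{i_{k+1}},A_{i_k}\rangle}{\|A_{i_k}\|^2}\,e_{i_k}.
\end{equation}
The indices are cyclic in GSO and random in RGSO. This weight makes $r^{(k+1)}$ orthogonal to both $A_{i_k}$ and $A_{i_{k+1}}$, whatever the order. Hence the step minimizes the objective over these two coordinates. We call any exact minimization over at most two coordinates a \emph{pair step}. It is the oblique step with $z=Q_{ij}r$.

For $r\ne0$ and $0\le\varepsilon<1$, let $N_\varepsilon(r)$ be the least number of oblique steps that take $r$ to an error of norm at most $\varepsilon\|r\|$. Define $N_\varepsilon^{\pair}(r)$ in the same way with pair steps.

\begin{remark}
These minima range over all sequences. A lower bound on $N^{\pair}_\varepsilon$ therefore holds for every run of RCD, GSO and RGSO, and for every greedy choice of their indices. The algorithms in \cite{WLBL} also skip a step when two consecutive columns are almost parallel. We consider runs without such skips. For the matrices in Section 4.2, the quantity that they compare with a small tolerance is at least $3/4$.
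\end{remark}

\begin{remark}
For a consistent system $Bx=f$, project $x$ onto the hyperplane given by a linear combination of two equations. The vector from $x$ to the nearest solution then changes as $r$ does in \eqref{step}, with $A=B^T$. So the results below also apply to two-row Kaczmarz methods.
\end{remark}

\section{Gauss-Seidel Method with Free Oblique Direction and its Version for All Right-Hand Sides}

\subsection{Gauss-Seidel Method with Free Oblique Direction}

Fix a \emph{pivot} index $p$ and let $P=I-a_pa_p^T$. Write
\[
r=ga+w,\qquad w=Pr,\qquad a=\pm a_p,\qquad g\ge0 .
\]
A GSO step on a pair containing $p$ makes $g$ zero. We instead let $g$ grow, and use it to prescribe the step lengths in the other coordinates.

Suppose we wish to subtract from $w$ a given nonzero multiple $v=\eta PA_i$ of a projected column. Put
\begin{equation}\label{root}
h=\langle v,w-v\rangle,\qquad g'=\tfrac12\bigl(g+\sqrt{g^2+4h}\,\bigr).
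\end{equation}
Call the step \emph{admissible} if $g^2+4h\ge0$. In that case $g'(g'-g)=h$. Hence $r'=g'a+(w-v)$ and $z=v+(g-g')a\in V_{ip}$ satisfy \eqref{char}. The direction is
\begin{equation}\label{dir}
d=\eta\Bigl(e_i-\frac{\langle A_i,A_p\rangle}{\|A_p\|^2}\,e_p\Bigr)\pm\frac{g-g'}{\|A_p\|}\,e_p ,
\end{equation}
with the same sign as in $a=\pm a_p$. This is a multiple of \eqref{gso} with a corrected weight. Since $g'\ge g/2$, we have $|g'-g|\le g'$, and so
\begin{equation}\label{basic}
(g'-g)^2\le|h|,\qquad g'^2-g^2=2h-(g'-g)^2 .
\end{equation}

Algorithm~\ref{alg} cuts $w$ into short pieces and removes them one at a time. Since \eqref{step} is homogeneous in $r$, we may assume that the initial error has norm $1$.

\begin{algorithm}[ht]
\caption{Gauss-Seidel method with free oblique direction}\label{alg}
\begin{algorithmic}[1]
\Require a representation $r=\sum_{i\in\mathcal I}y_ia_i$ with $\|r\|=1$, a pivot $p\in\mathcal I$, a length $t>0$
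\State Write $r=ga+w$ as above
\State Cut each nonzero $y_iPa_i$ into $\lceil |y_i|\,\|Pa_i\|/t\rceil$ equal pieces, and list all pieces in $\mathcal P$
\While{$\mathcal P$ is not empty}
\State Choose $v\in\mathcal P$ maximizing $\langle v,w\rangle/\|v\|^2$
\State Compute $g'$ by \eqref{root} and perform the exact line search along \eqref{dir}
\State Remove one copy of $v$ from $\mathcal P$, and set $w\gets w-v$, $g\gets g'$
\EndWhile
\State Perform the exact line search along $e_p$
\end{algorithmic}
\end{algorithm}

At all times $w$ is the sum of the remaining pieces. So if all steps are admissible, the loop ends with $w=0$ and the last line gives $r=0$. Let $S=\sum_{v\in\mathcal P}\|v\|^2$, and let $S_0$ be its initial value. By \eqref{pyth}, the pieces can all be removed only if $S_0\le1$. The next lemma shows that this condition is nearly sufficient.

\begin{lemma}\label{l:adm}
Every step of Algorithm~\ref{alg} is admissible if either
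\[
\text{\rm(a)}\quad S_0\le\tfrac19,
\qquad\text{or}\qquad
\text{\rm(b)}\quad t\le\tfrac13\ \text{ and }\ S_0\le1-23\,t\ln(1/t).
\]
\end{lemma}

\begin{proof}
Primes denote values after a step. Since $\sum_{v\in\mathcal P}\langle v,w\rangle=\|w\|^2$, the chosen piece satisfies $\langle v,w\rangle\ge\|v\|^2\|w\|^2/S$. Put $D=S-\|w\|^2$, so that $D\le S$ and $h\ge-\|v\|^2D/S$. A step with $h\ge0$ is always admissible. Otherwise we have
\begin{equation}\label{neg}
h<0\quad\Longrightarrow\quad D>0\ \text{ and }\ |h|\le\|v\|^2D/S\le\|v\|^2 .
\end{equation}

(a) We show that $J=2g^2+\|w\|^2-9S$ stays nonnegative. Initially $J\ge1-9S_0\ge0$. Suppose $J\ge0$. If $h<0$, then $\|w\|^2<S$, so $g^2>4S\ge4|h|$ and the step is admissible. Using $\|w\|^2=\|w'\|^2+2h+\|v\|^2$ and \eqref{basic}, for either sign of $h$ we get
\[
J'-J=2h-2(g'-g)^2+8\|v\|^2\ge2h-2|h|+8\|v\|^2\ge0 .
\]
The last inequality follows from \eqref{neg}.

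(b) Put $\Gamma=\|r\|^2-S=g^2-D$. By \eqref{pyth}, an admissible step gives
\begin{equation}\label{gamma}
\Gamma'=\Gamma-(g'-g)^2 .
\end{equation}
We show by induction that $\Gamma\ge3t^2$. Let
\[
\psi(g)=\ln(g+\sqrt t\,),\qquad \xi=\frac{\|v\|^2}{S+3t^2}.
\]
Since $\|v\|^2\le\min\{S,t^2\}$, we have $\xi\le1/4$. We claim that if $\Gamma\ge3t^2$, then the step is admissible and
\begin{equation}\label{loss}
(g'-g)^2\le2t\bigl(\psi(g')-\psi(g)\bigr)+10\,t\xi .
\end{equation}

Suppose $h\ge0$, and put $\Delta=g'-g\ge0$. Since $\|w'\|\le\|r'\|\le1$, we have $\Delta g'=h\le t$. By \eqref{basic}, $\Delta\le\sqrt t$. Thus $\Delta(g'+\sqrt t\,)\le2t$, and
\[
\Delta^2\le\frac{2t\Delta}{g'+\sqrt t}\le2t\bigl(\psi(g')-\psi(g)\bigr).
\]

Suppose $h<0$. Then $g^2=\Gamma+D\ge3t^2+D$. By \eqref{neg} and $D\le S$,
\[
\frac{|h|}{g^2}\le\frac{\|v\|^2}{S}\cdot\frac{D}{D+3t^2}\le\xi\le\frac14 ,
\]
so the step is admissible. Put $\Delta=g-g'=|h|/g'$. From $g'\ge g/2$ we get $\Delta\le2\xi g\le2\xi$ and $\psi(g)-\psi(g')\le\Delta/g'\le4\xi$. Also $\Delta\le\sqrt{|h|}\le t$, so $\Delta^2\le2t\xi$. These two estimates give \eqref{loss}.

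Now sum \eqref{loss} over any initial run of steps. Since $0\le g\le1$ and $t\le1/3$, the total increase of $\psi$ is at most $\ln(1+t^{-1/2})\le\ln(1/t)$. Moreover,
\[
\xi=\frac{S-S'}{S+3t^2}\le\ln\frac{S+3t^2}{S'+3t^2},
\qquad\text{so}\qquad
\sum\xi\le\ln\Bigl(1+\frac1{3t^2}\Bigr)\le2\ln\frac1t .
\]
By \eqref{gamma}, $\Gamma$ has decreased by at most $22\,t\ln(1/t)$. It started at $1-S_0\ge23\,t\ln(1/t)$. Hence $\Gamma\ge t\ln(1/t)\ge3t^2$, which completes the induction.
\end{proof}

\begin{theorem}\label{t:finite}
Let $r=\sum_{i\in\mathcal I}y_ia_i\ne0$, let $p\in\mathcal I$, and let $L>0$ satisfy $\sum_{i\in\mathcal I}|y_i|\,\|Pa_i\|\le L\|r\|$. Then
\begin{equation}\label{main}
N_0(r)\le\min\{9L^2,\ L^2+46L\ln(L+47)\}+|\mathcal I| .
\end{equation}
Every nonzero $r\in R(A)$ has such a representation with $|\mathcal I|\le\nu$ and $L=\|A\|_F\|A^\dagger r\|/\|r\|\le\kappa$. In particular,
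\[
N_0(r)\le\min\{10\kappa^2,\ \kappa^2+46\kappa\ln(\kappa+47)+\nu\}.
\]
\end{theorem}

\begin{proof}
Scale so that $\|r\|=1$, and run Algorithm~\ref{alg} with $t=1/T$. There are at most $LT+|\mathcal I|-1$ pieces, and $S_0\le t\sum\|v\|\le L/T$. Counting the last line, the algorithm takes at most $LT+|\mathcal I|$ steps.

For $T=9L$, condition (a) of Lemma~\ref{l:adm} holds. For $T=L+46\ln(L+47)$, we have $3\le T\le47(L+47)\le(L+47)^2$. Hence $L+23\ln T\le T$, and condition (b) holds. This proves \eqref{main}.

The coefficients $y_i=\|A_i\|(A^\dagger r)_i$ represent $r$, and $\sum|y_i|\le\|A\|_F\|A^\dagger r\|$ by the Cauchy--Schwarz inequality. The minimum of $\sum|y_i|$ over all representations is a linear program, and is attained on a linearly independent set of columns. Such a set has at most $\nu$ elements. Finally, $\|Pa_i\|\le1$ and $\nu\le\kappa^2$.
\end{proof}

\subsection{Directions for All Right-Hand Sides}

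The directions of GSO depend only on $A$. Finite termination is possible under this restriction too.

\begin{theorem}\label{t:all}
For every $A$ with nonzero columns there are directions $d_1,\dots,d_N$, each with at most two nonzero entries, such that
\[
N\le10\,\|A\|_F^2\|A^\dagger\|_F^2
\]
and the exact line searches along $d_1,\dots,d_N$ end at a solution of \eqref{ls} for every $b$ and every starting point.
\end{theorem}

\begin{proof}
For fixed $d$, the map $r\mapsto r'$ in \eqref{step} is a linear map of $R(A)$ that does not depend on $b$. Let $W$ be the image of $R(A)$ under the steps chosen so far. Initially $W=R(A)$, and our aim is $W=\{0\}$.

Let $\sigma_1\ge\dots\ge\sigma_\nu>0$ be the nonzero singular values of $A$, and suppose $\dim W=k\ge1$. The first $\nu-k+1$ left singular vectors span a subspace of $R(A)$ that meets $W$ in a unit vector $r$. This vector satisfies $\|A^\dagger r\|\le1/\sigma_{\nu-k+1}$. By Theorem~\ref{t:finite}, some sequence of at most $9\|A\|_F^2/\sigma_{\nu-k+1}^2+\nu$ directions sends $r$ to zero. Append these directions. The dimension of $W$ drops by at least one.

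Each value of $k$ occurs at most once, so
\[
N\le9\|A\|_F^2\sum_{j=1}^\nu\sigma_j^{-2}+\nu^2=9\|A\|_F^2\|A^\dagger\|_F^2+\nu^2 .
\]
By the Cauchy--Schwarz inequality, $\nu\le\|A\|_F\|A^\dagger\|_F$.
\end{proof}

\begin{remark}
A positive definite system $Hx=f$ is the normal equation of \eqref{ls} with $A=H^{1/2}$. Thus it is solved exactly, for every $f$, by a fixed sequence of at most $10\operatorname{tr}(H)\operatorname{tr}(H^{-1})$ two-coordinate line searches. One coordinate per search is not enough in general, by Theorem~\ref{t:hard}(ii) below.
\end{remark}

\section{Lower Bounds}

\subsection{Bounds for Arbitrary Matrices}

For nonzero $r\in R(A)$ put
\[
K(r)=\frac{\|r\|^2}{\max_{i,j}\|Q_{ij}r\|^2}.
\]
The best single step removes the fraction $1/K(r)$ of $\|r\|^2$. This one number limits all later steps as well.

\begin{lemma}\label{l:low}
For $0\le\varepsilon<1$ we have $N_\varepsilon(r)\ge\dfrac{1-\varepsilon}{1+\varepsilon}\,K(r)$.
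\end{lemma}

\begin{proof}
Let $\|r\|=1$, and suppose $N$ steps end at an error of norm $\varepsilon'\le\varepsilon$. Each increment satisfies $\langle r,z_k\rangle\le K(r)^{-1/2}\|z_k\|$. By the Cauchy--Schwarz inequality and \eqref{pyth},
\[
1-\varepsilon'\le\langle r,r-r^{(N)}\rangle\le K(r)^{-1/2}\sum_k\|z_k\|\le\sqrt{N(1-\varepsilon'^2)/K(r)} .
\]
Hence $N\ge K(r)(1-\varepsilon')/(1+\varepsilon')\ge K(r)(1-\varepsilon)/(1+\varepsilon)$.
\end{proof}

The same argument shows that Algorithm~\ref{alg} is nearly optimal for each individual problem, provided that no two projected columns are nearly parallel. Let $n\ge3$, and suppose that no other column is parallel to $A_p$. For $i\ne p$ put $\hat a_i=Pa_i/\|Pa_i\|$, and define
\[
\mu=\max_{i\ne j}|\langle\hat a_i,\hat a_j\rangle|,\qquad
L_p(r)=\frac1{\|r\|}\min\Bigl\{\sum_{i\ne p}|\eta_i|:\ Pr=\sum_{i\ne p}\eta_i\hat a_i\Bigr\}.
\]

\begin{theorem}\label{t:inst}
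Under these assumptions, every nonzero $r\in R(A)$ satisfies, with $L=L_p(r)$,
\[
\frac{1-\mu}{2}\,L^2\le N_0(r)\le\min\{9L^2,\ L^2+46L\ln(L+47)\}+\nu .
\]
\end{theorem}

\begin{proof}
If $L=0$, one step suffices. Otherwise the minimum defining $L$ is attained with at most $\nu-1$ nonzero terms. Adding a multiple of $a_p$ gives a representation of $r$, and \eqref{main} yields the upper bound.

For the lower bound, write each projected increment as $Pz_k=\alpha\hat a_i+\beta\hat a_j$ with $i\ne j$. Then
\[
\|z_k\|^2\ge\|Pz_k\|^2\ge(1-\mu)(\alpha^2+\beta^2)\ge\tfrac{1-\mu}{2}(|\alpha|+|\beta|)^2 .
\]
If $N$ steps reach zero, then $Pr=\sum_kPz_k$. By \eqref{pyth},
\[
\sqrt{(1-\mu)/2}\;L\|r\|\le\sum_k\|z_k\|\le\sqrt N\,\|r\| .\qedhere
\]
\end{proof}

\begin{example}
The experiments in \cite{WLBL} emphasize nearly parallel columns. A model for these is $A^TA=(1-\gamma)I+\gamma\one\one^T$ with $0\le\gamma<1$. Here $\kappa^2=n/(1-\gamma)$ is unbounded as $\gamma\to1$, but $\mu=\gamma/(1+\gamma)<1/2$. The Gram matrix of the $\hat a_i$ has least eigenvalue $1-\mu>1/2$, so $L_p(r)^2\le2(n-1)$. Every such problem is therefore solved exactly by fewer than $19n$ oblique steps, however close the columns are.
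\end{example}

\subsection{Bounds for Negatively Correlated Columns}

Let $n\ge3$, $0<\lambda<1$ and $c=(1-\lambda)/(n-1)$. Choose $A$ and the starting point so that
\begin{equation}\label{family}
H=A^TA=(1+c)I-c\,\one\one^T,\qquad \tilde x-x^{(0)}=\one .
\end{equation}
The columns have unit length, and the eigenvalues of $H$ are $\lambda$ and $1+c$. Thus $\kappa^2=n/\lambda$, which can be any number larger than $n$. The initial error $r^{(0)}=A\one$ satisfies $\|r^{(0)}\|^2=n\lambda$ and $A^Tr^{(0)}=\lambda\one$. Hence $\|Q_{ij}r^{(0)}\|^2=2\lambda^2/(1-c)$ for $i\ne j$, and
\[
K:=K(r^{(0)})=\frac{n(1-c)}{2\lambda}=\frac{n-2+\lambda}{2(n-1)}\,\kappa^2\ge\frac{\kappa^2}4 .
\]
In this subsection $N_\varepsilon$ and $N^{\pair}_\varepsilon$ refer to $r^{(0)}$. We also put
\[
\theta=\frac{nc}{1+c}=1-\frac{\lambda}{1+c}.
\]

\begin{theorem}\label{t:hard}
For problem \eqref{family} the following hold.
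\begin{enumerate}
\item[\rm(i)] $N_\varepsilon\ge\frac{1-\varepsilon}{1+\varepsilon}K$ for $0\le\varepsilon<1$.
\item[\rm(ii)] After any $k$ pair steps,
\[
\|r^{(k)}\|\ge\theta^{(4k+2n)/(n-2)}\,\|r^{(0)}\| .
\]
In particular, pair steps never reach the solution. If $\lambda\le1/2$ and $0<\varepsilon<1$, then $N^{\pair}_\varepsilon\ge\frac1{24}\kappa^2\ln\frac1\varepsilon-\frac n2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{l:low}. For (ii), let $y=y^{(k)}=\tilde x-x^{(k)}$, and let $\bar y_k$ be the mean of its entries. Put $\bar y_k=1$ for $k\le0$.

First, $Hy\ge0$ entrywise at all times. This holds initially. A pair step on an index set $B$ subtracts $H_{BB}^{-1}(Hy)_B$ from $y_B$, and $H_{BB}^{-1}$ has nonnegative entries. The step makes $(Hy)_B$ zero. It cannot decrease the other entries of $Hy$, because the off-diagonal entries of $H$ are negative. This also shows that $\bar y_k$ is nonincreasing.

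Since $(Hy)_i=(1+c)y_i-nc\,\bar y_k$, a coordinate used at step $k$ receives the value $\theta\bar y_k$. It keeps this value until it is used again. A coordinate never used has the value $1$. Number the coordinates $l=0,\dots,n-1$, starting with the most recently used. At most two are used in each step, so coordinate $l$ has value at least $\theta\bar y_{k-\lfloor l/2\rfloor}$. Therefore
\begin{equation}\label{delay}
\bar y_k\ge\frac\theta n\sum_{l=0}^{n-1}\bar y_{k-\lfloor l/2\rfloor},\qquad k\ge1 .
\end{equation}

Let $\rho=\theta^{4/(n-2)}$. The mean of $\lfloor l/2\rfloor$ over $0\le l<n$ is at least $(n-2)/4$. The arithmetic--geometric mean inequality gives $\frac\theta n\sum_l\rho^{-\lfloor l/2\rfloor}\ge1$. We claim that $\bar y_k\ge\rho^{k+n/2}$. This is clear for $-n/2\le k\le0$. For $k\ge1$, \eqref{delay} and induction give
\[
\Bigl(1-\frac{2\theta}n\Bigr)\bar y_k\ge\rho^{k+n/2}\,\frac\theta n\sum_{l=2}^{n-1}\rho^{-\lfloor l/2\rfloor}\ge\Bigl(1-\frac{2\theta}n\Bigr)\rho^{k+n/2},
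\]
which proves the claim. Now $\|r^{(k)}\|^2\ge\lambda\|y\|^2\ge n\lambda\bar y_k^2$ gives the first assertion, and with it
\begin{equation}\label{pairlow}
N^{\pair}_\varepsilon\ge\frac{(n-2)\ln(1/\varepsilon)}{4\ln(1/\theta)}-\frac n2 .
\end{equation}
For $\lambda\le1/2$, use $\ln(1/\theta)\le2\lambda$ and $n-2\ge n/3$.
\end{proof}

\begin{remark}
Let $\kappa^2\ge2n$ and $\varepsilon\le1/2$. Part (i) gives $N^{\pair}_\varepsilon\ge N_\varepsilon\ge\kappa^2/12$. Together with (ii), this gives $N^{\pair}_\varepsilon=\Omega(\kappa^2\ln(1/\varepsilon))$ with an absolute constant. So no order of the columns improves the worst-case order of the RGSO bound in \cite[Remark 7]{WLBL}. With free weights, $10\kappa^2$ steps reach every accuracy.
\end{remark}

\begin{remark}
If $\lambda\le1/n$, then $\|A\|_F^2\|A^\dagger\|_F^2\le\kappa^2+n^2\le2\kappa^2$. Hence $N_0\ge\frac18\|A\|_F^2\|A^\dagger\|_F^2$, and the bound of Theorem~\ref{t:all} is attained up to an absolute constant.
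\end{remark}

Both lower bounds have the right leading constant.

\begin{theorem}\label{t:exact}
Fix an even $n\ge4$ and an accuracy $\varepsilon$, and let $\lambda\to0$ in \eqref{family}. Then
\[
\frac{N_\varepsilon}{K}\to\frac{1-\varepsilon}{1+\varepsilon}\quad(0\le\varepsilon<1),
\qquad
\frac{N^{\pair}_\varepsilon}{K}\to\frac12\ln\frac1\varepsilon\quad(0<\varepsilon<1).
\]
\end{theorem}

\begin{proof}
Put $M=n/2$. As $\lambda\to0$ we have $4\ln(1/\theta)/(n-2)\sim2/K$. So Theorem~\ref{t:hard}(i) and \eqref{pairlow} give the two lower bounds. It remains to construct sequences that match them.

\emph{Pair steps.} Use the pairs $\{2j-1,2j\}$, $j=1,\dots,M$, cyclically. For $k\ge M$, the argument for \eqref{delay} gives the equality $\bar y_k=\frac\theta M\sum_{l=0}^{M-1}\bar y_{k-l}$. Define $\rho_*\in(0,1)$ by $\frac\theta M\sum_{l=0}^{M-1}\rho_*^{-l}=1$. Then $\bar y_k\le\rho_*^{k-M}$, trivially for $k\le M$ and by induction afterwards. Since $Hy\ge0$, for $k\ge M$ we have
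\[
\|r^{(k)}\|^2=y^THy\le(\max_iy_i)\,n\lambda\bar y_k\le n\lambda\,\bar y_{k-M}^2 .
\]
Thus $\|r^{(k)}\|\le\rho_*^{k-n}\|r^{(0)}\|$. Expanding the equation for $\rho_*$ gives $\ln(1/\rho_*)\sim2\ln(1/\theta)/(M-1)\sim2/K$, as required.

\emph{Oblique steps.} Scale the initial error to a unit vector $\bar r$. Let $u_j$ and $f_j$ be the unit vectors along $A_{2j-1}+A_{2j}$ and $A_{2j-1}-A_{2j}$. The $f_j$ are orthonormal and orthogonal to every $u_l$. Direct calculation gives
\[
\sum_ju_j=\frac M{\sqrt K}\,\bar r,\qquad
\langle u_j,\bar r\rangle=\frac1{\sqrt K},\qquad
\langle u_j,u_l\rangle=-\omega\quad(j\ne l),
\]
where $\omega>0$ and $(M-1)\omega=1-M/K$.

Write the current error as $w+\sum_jg_jf_j$ with $w\in\operatorname{span}\{u_1,\dots,u_M\}$. Initially $w=\bar r$ and all $g_j=0$. A \emph{visit to $j$} with parameter $\tau\in(0,2]$ subtracts $v=\tau K^{-1/2}u_j$ from $w$ and updates $g_j$ by \eqref{root}. If admissible, it is an oblique step in $V_{2j-1,2j}$ by \eqref{char}, and \eqref{basic} holds for $g_j$.

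A \emph{round} visits $1,\dots,M,M,\dots,1$ with the same $\tau$. It takes $w=s\bar r$ to $s'\bar r$, where $s'=s-2M\tau/K$. The values of $h$ at the two visits to $j$ are
\[
h_1=\frac\tau K\bigl(s-\tau+(j-1)\omega\tau\bigr),\qquad
h_2=\frac\tau K\Bigl(s-\frac{M\tau}K-\tau+(M-j)\omega\tau\Bigr).
\]
Both are $O(1/K)$ for $0\le s\le1$. Their sum does not depend on $j$:
\begin{equation}\label{round}
h_1+h_2=\frac{(s-s')(s+s'-\tau)}{2M}.
\end{equation}

Fix $0<\delta<\min\{1/4,1-\varepsilon\}$ and let $K$ be large. Implied constants may now depend on $n$ and $\delta$. First run rounds with $\tau=1/2$ until $s$ reaches a value $s_0\le1-\delta$. This takes $2\delta K+O(1)$ steps, and $s_0>\max\{1/2,\varepsilon\}$. All values of $h$ are nonnegative, so all steps are admissible. By \eqref{basic}, each visit increases $g_j^2$ by at least $h$. By \eqref{round}, at the end of this phase $g_j^2\ge\delta/(4M)$ for every $j$.

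Next run $R$ rounds with parameter $\tau$, where
\[
R=\Bigl\lceil\frac{K(s_0-\varepsilon)}{2M(s_0+\varepsilon)}\Bigr\rceil,\qquad
\tau=\frac{K(s_0-\varepsilon)}{2MR}\le s_0+\varepsilon .
\]
They end exactly at $s=\varepsilon$. As long as $g_j^2\ge\delta/(8M)$, each visit is admissible and $(g_j'-g_j)^2=h^2/g_j'^2=O(K^{-2})$. There are $O(K)$ visits. Summing \eqref{basic} and \eqref{round}, at the end of each round we get
\[
g_j^2\ge\frac\delta{4M}+\frac{(s_0-s)(s_0+s-\tau)}M-O(1/K)\ge\frac\delta{4M}-O(1/K),
\]
because $\varepsilon\le s\le s_0$. Within a round, $g_j^2$ changes by $O(1/K)$. By induction, $g_j^2\ge\delta/(8M)$ holds throughout when $K$ is large.

Finally, $M$ steps with $Ad=f_1,\dots,f_M$ remove the $g_j$ and leave the error $\varepsilon\bar r$. The total number of steps is at most
\[
2\delta K+\frac{s_0-\varepsilon}{s_0+\varepsilon}K+O(1)\le\Bigl(2\delta+\frac{1-\varepsilon}{1+\varepsilon}\Bigr)K+O(1).
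\]
Let $K\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{remark}
After about $\alpha K$ steps on this problem, the best relative error tends to $e^{-2\alpha}$ with pair steps and to $\max\{0,(1-\alpha)/(1+\alpha)\}$ with free weights. The two curves agree to second order at $\alpha=0$. The second reaches zero at $\alpha=1$, where the first is still $e^{-2}$.
\end{remark}

\section{Conclusion}

With freely chosen weights, exact line searches on two coordinates solve every least-squares problem in finitely many steps. Over matrices with $n\ge3$ nonzero columns and scaled condition number $\kappa>\sqrt n$, the worst-case number of steps lies between
\[
\frac{n-2}{2(n-1)}\,\kappa^2
\qquad\text{and}\qquad
\min\{10\kappa^2,\ \kappa^2+46\kappa\ln(\kappa+47)+n\}.
\]
The factor $\ln(1/\varepsilon)$ in the known bounds comes from minimizing over each pair. No order of the columns removes it, while a change of weights does. The factor $\kappa^2$ remains for all weights.

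Two questions are left open. The first is the leading constant in the worst case, which lies between $1/2$ and $1$ when $n$ and $\kappa^2/n$ are large. The second concerns directions that depend only on $A$. Theorem~\ref{t:all} is sharp in terms of $\|A\|_F\|A^\dagger\|_F$, but its bound can be of order $\nu\kappa^2$ when many singular values are small. We do not know whether the extra factor $\nu$ is then needed.

\end{document}
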